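# AdaGrad Escapes Stiff Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The known non-convex complexity bounds for AdaGrad grow polynomially with the largest curvature $L$ of the objective, just as those of gradient descent do. We show that full-matrix AdaGrad, with a constant learning rate and no projection, does much better. Let the objective be any function with $\rho$-Lipschitz Hessian and initial gap $\Delta$. In every fixed dimension, AdaGrad with tiny random perturbations comes close to an $\varepsilon$-second-order stationary point within $\tilde O(\rho\Delta^2/\varepsilon^3)$ iterations. Both $L$ and the size of the perturbations enter only through logarithms, and the tuning does not involve $L$. The hidden factor is polynomial in the dimension when the Hessian has a bounded number of scales, and exponential in the worst case. In contrast, scalar and diagonal AdaGrad with bounded learning rates need $\Omega(L^{1/3})$ iterations already in the plane. The proof rests on a deterministic stabilization theorem, which shows that every gap in the spectrum of the Hessian, however wide, costs the preconditioner only a polylogarithmic factor.

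## 1 Introduction

The AdaGrad family of Duchi et al. [5] and McMahan and Streeter [13] rescales each gradient by a matrix built from past gradients. The hope is that this matrix adapts to the landscape, so that the method moves cautiously where the curvature is large and quickly where it is small.

Saddle points are a natural test of this hope. Suppose that a saddle has curvature $-\gamma$ in one direction and $L\gg\gamma$ in another. We call such a saddle *stiff*. A stable constant step size for gradient descent is $O(1/L)$, so escaping takes on the order of $L/\gamma$ iterations.

Antonakopoulos, Mertikopoulos, Piliouras and Wang [1] studied asymptotic saddle avoidance for deterministic AdaGrad. Their starting point is that the preconditioner converges to a positive definite matrix $\Gamma$, so that near a saddle $x^*$ the method is driven by $I-\Gamma\nabla^2f(x^*)$. Positive definiteness determines the signs of the eigenvalues of $\Gamma\nabla^2 f(x^*)$, but not their size. Moreover, the initialization in [1] forces $\Gamma\preceq I/L$, which rules out any gain over gradient descent. This leaves the quantitative question open:

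*Does AdaGrad's preconditioner learn enough about the landscape to escape stiff saddle points quickly?*

We answer it affirmatively for full-matrix preconditioning, on the whole class of lower-bounded functions with Lipschitz Hessian.

**Related work.** Asymptotic avoidance by non-adaptive methods is treated by Lee et al. [12] and, for prescribed step-size schedules, by Muşat and Boumal [14]. In finite time, perturbed gradient descent finds an $\varepsilon$-second-order stationary point in $\tilde O(L\Delta/\varepsilon^2)$ steps [8, 9]. Its accelerated version needs $\tilde O(L^{1/2}\rho^{1/4}\Delta/\varepsilon^{7/4})$ steps [10]. Staib et al. [16] analyze adaptive methods under persistent gradient noise, where preconditioning helps by making the noise isotropic.

First-order non-convex rates for AdaGrad were obtained by Ward et al. [17] in the scalar case, and by Xie et al. [18] and Gratton and Toint [6] for matrix preconditioners. To our knowledge, all such rates are polynomial in a smoothness constant that is at least $L$. Das et al. [3] prove a preconditioning effect for a variant of Adam on convex quadratics with diagonal or diagonally dominant Hessians.

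The closest precedent for the form of our bound is the work of Kelner et al. [11] on sums of non-interacting strongly convex functions at different scales. They design recursive step-size schedules that pay the condition number of each scale and a logarithm for each gap between scales. We prove a bound of this type for AdaGrad itself, on non-convex objectives.

**Comparison of techniques.** Three difficulties separate our setting from that of [1].

- The initial step size is far above $1/L$. The method is therefore not a descent method, and the objective may rise by an amount proportional to $L$.
- The large gradients created by this instability enter the preconditioner and are never forgotten. Its off-diagonal blocks then transmit stiff oscillations to the other directions.
- Nearby trajectories have different preconditioners, so the preconditioner cannot be treated as a sequence fixed in advance.

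We handle the first two by minimizing out the stiff variables and summing by parts, one spectral gap at a time. For the third, we extend the two-trajectory coupling of Jin et al. [8, 9] to account for the feedback through the preconditioner.

## 2 Setup and preliminaries

### 2.1 Setup

Throughout, $f:\mathbb R^d\to\mathbb R$ is $C^2$ and bounded below, and $\Delta>0$ is an upper bound on $f(x_0)-\inf f$. Norms are Euclidean or operator norms, and $\|v\|_P^2=\langle v,Pv\rangle$. Our main theorem assumes only
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|\qquad\text{for all }x,y. \tag{LH}$$
Following Nesterov and Polyak [15], we call $x$ an *$\varepsilon$-second-order stationary point* if
$$\|\nabla f(x)\|\le\varepsilon\qquad\text{and}\qquad\nabla^2f(x)\succeq-\sqrt{\rho\varepsilon}\,I .$$

The letters $C,C_0,C_1,\dots$ denote universal constants, and $a\lesssim a'$ means $a\le Ca'$.

### 2.2 Algorithm and problem

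Fix $\eta,\delta>0$ and write $g_t=\nabla f(x_t)$. We study
$$P_t=\Big(\delta^2I+\sum_{s=0}^tg_sg_s^\top\Big)^{1/2},\qquad u_t=P_t^{-1}g_t,\qquad x_{t+1}=x_t-\eta u_t+e_t, \tag{AdaFull}$$
with $P_{-1}=\delta I$. For $e_t=0$ and $\eta=1$, this is the full-matrix algorithm of [1], whose preconditioner is $\Gamma_t=P_t^{-1}$. The scalar variant AdaNorm replaces $P_t$ by $(\delta^2+\sum_{s\le t}\|g_s\|^2)^{1/2}I$. The diagonal variant AdaDiag replaces it by the square root of the diagonal part of $P_t^2$.

A second-order guarantee from every starting point needs some perturbation, since $x_0$ may itself be a saddle. In the *$\sigma$-perturbed* algorithm, the $e_t$ are independent and uniform in the ball of radius $\sigma$. We ask how soon the iterates come close to a second-order stationary point. Measuring progress by proximity to a nearly stationary point is standard in weakly convex optimization [4].

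### 2.3 Technical preliminaries

**Löwner–Heinz inequality.** If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$.

**Differences of square roots.** Let $P,Q\succ0$ have eigenvalues $p_i$ and $q_k$. Then $P(Q-P)+(Q-P)Q=Q^2-P^2$. Index rows by an orthonormal eigenbasis of $P$ and columns by one of $Q$. This gives
$$(Q-P)_{ik}=\frac{(Q^2-P^2)_{ik}}{p_i+q_k}. \tag{1}$$

**Truncated condition number.** For $W\succ0$ with eigenvalues $w_1\ge\dots\ge w_d$ and for $\Lambda\ge1$, define
$$\kappa_\Lambda(W)=\prod_{j=1}^{d-1}\min\{\Lambda,\ w_j/w_{j+1}\}.$$
This is the condition number of $W$ after every spectral gap has been capped at $\Lambda$. It never exceeds $\Lambda^{d-1}$. We say that $W$ has $m$ *scales* if its spectrum is covered by $m$ intervals of the form $[a,2a]$. In that case $\kappa_\Lambda(W)\le2^m\Lambda^{m-1}$.

## 3 Analysis and results

The argument has three parts.

- We bound the preconditioner in terms of the Hessian, uniformly in time.
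- We show that a perturbed trajectory is unlikely to linger where the preconditioned dynamics is unstable.
- We localize these statements and combine them into a complexity bound.

Complete proofs are given in the appendices.

### 3.1 Stabilization of the preconditioner

We first record that stabilization holds for all hyperparameters. Estimates of this kind are known, see for example [18]. We include a proof to fix the constants.

**Proposition 1.** *Suppose that $\nabla f$ is $L$-Lipschitz and $e_t=0$. Then $P_t$ converges to a positive definite matrix $P_\infty$, and*
$$\sum_{t\ge0}\|u_t\|^2\le4d\log\Big(2+\frac{2(\Delta/\eta+d\eta L)}{\delta}\Big).$$

Thus the total squared step length depends on $L$ only logarithmically. The next theorem converts this into a bound on $P_t$. Its hypothesis restricts the *variation* of the Hessian and places no restriction on its size:
$$\text{for some }H\succeq0\text{ and }\omega>0,\qquad\|\nabla^2f(x)-H\|\le\omega\quad\text{for all }x. \tag{Osc}$$
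We measure the quality of the starting point by
$$D^2=\min_x\Big\{\|x-x_0\|^2+\frac{f(x)-\inf f}{\omega}\Big\}.$$
Note that $D^2\le\Delta/\omega$, and that $D\le\|x_0-x^*\|$ for every global minimizer $x^*$.

**Theorem 1.** *Assume (Osc) and put $W=H+\omega I$. Consider a run of (AdaFull) with*
$$\sum_{t<T}\|e_t\|\le\eta\qquad\text{and}\qquad\sum_{t<T}\|u_t\|^2\le b,$$
*where $b\ge1$. Set*
$$\Lambda=C_0b^7,\qquad B=\Lambda\,\kappa_\Lambda(W)\Big(\eta+\frac{D^2}{\eta}+\frac\delta\omega\Big).$$
*Then*
$$\sum_{t<T}\|W^{-1}g_t\|^2\le B^2\qquad\text{and}\qquad P_t\preceq B\,W\quad\text{for all }t<T.$$

*Remark 1.* For the unperturbed algorithm, Proposition 1 supplies a value of $b$ that works for all $T$. The limit preconditioner of [1] therefore satisfies
$$P_\infty^{-1}\succeq B^{-1}(H+\omega I)^{-1}.$$
Also, $z_t=W^{-1}g_t$ is a regularized Newton step, and (Osc) gives $\|\nabla f(x_t-z_t)\|\le2\omega\|z_t\|$. So one of the first $T$ iterates is within $B/\sqrt T$ of a point whose gradient norm is at most $2\omega B/\sqrt T$.

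For example, add a penalty $\frac\lambda2\|Ax-c\|^2$ to any lower-bounded $C^2$ function with $\omega$-Lipschitz gradient, where $A$ has orthonormal rows. Then $\kappa_\Lambda(W)\le\Lambda$, so the factor $\Lambda\kappa_\Lambda(W)$ is polynomial in $d$ and $\log\lambda$.

We sketch the proof of Theorem 1. Cut the spectrum of $W$ at a wide gap, into a fast part $F$ and a slow part $S$. The slow part of the update reads
$$g_t^S=P_t^{SS}u_t^S+P_t^{SF}u_t^F.$$
Without the last term, a descent argument would bound the slow gradients in terms of the slow curvature alone. That term is not small. However, $u_t^F$ is nearly the time difference of the displacement from the floor of the valley, and this displacement is already controlled by induction. Summation by parts moves the time difference onto $g_t^S$ and $P_t$, whose variations are controlled by $b$.

### 3.2 Local structure of the AdaGrad dynamics

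Let $\mu_s$ be the spectral radius of $I-\eta P_s^{-1}\nabla^2f(x_s)$. For an integer $n\ge1$, call the time $s$ *quiet* if
$$\sum_{t=s}^{s+n}\|u_t\|^2\le\frac1{120n}.$$

**Proposition 2.** *Assume (LH), $16n\rho\eta^2\le\delta$ and $0<(n+1)\sigma\le\eta$. Then the $\sigma$-perturbed algorithm satisfies*
$$\mathbb P(s\text{ is quiet}\mid x_0,\dots,x_s)\le\frac{8d\eta}{\sigma}\Big(\frac{\|P_s\|}{\delta}\Big)^{1/2}\mu_s^{-n}.$$

No upper bound on $\mu_s$ is needed. Since $\sum_t\|u_t\|^2$ is only logarithmically large, most times are quiet, and so $\mu_s$ rarely exceeds $1$ by much. Theorem 1 turns this into a statement about the Hessian.

### 3.3 AdaGrad escapes stiff saddle points

Given a horizon $T$, choose
$$\eta=(\Delta/\rho)^{1/3}\,T^{-1/6},\qquad\delta=\Delta/\eta. \tag{2}$$
The following quantities appear only in the analysis. Let $L=\|\nabla^2f(x_0)\|$, let $H$ be the positive semidefinite part of $\nabla^2f(x_0)$, and put
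$$b=6d\log\Big(2+T+\frac L{\rho\eta}\Big),\qquad\omega=C_2\,\rho\eta\sqrt{bT},\qquad\Lambda=C_0b^7,\qquad K=\Lambda\,\kappa_\Lambda(H+\omega I).$$
We always have $K\le\Lambda^d$. If $H+\omega I$ has $m$ scales, then $K\le(2\Lambda)^m$.

**Theorem 2.** *Assume (LH) and run (AdaFull) with the parameters (2).*

1. *Without perturbations, some iterate $x_t$ with $t<T$ is within distance $3K\eta/\sqrt T$ of a point whose gradient norm is at most $CK^2(\rho\Delta^2/T)^{1/3}$.*

2. *Let $0<\sigma\le\eta/T$ and $\alpha\in(0,1)$. Run the $\sigma$-perturbed algorithm, and draw $\tau$ independently and uniformly from $\{0,\dots,T-1\}$. With probability at least $1-\alpha$, the iterate $x_\tau$ is within distance $\sqrt{\varepsilon/(\rho T)}$ of an $\varepsilon$-second-order stationary point, where*
$$\varepsilon=\frac{CK^2b^2}{\alpha}\Big(b+\log\frac{\eta}{\alpha\sigma}\Big)^2\Big(\frac{\rho\Delta^2}{T}\Big)^{1/3}.$$

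For fixed $d$ and $\alpha$, accuracy $\varepsilon$ is therefore reached after
$$T=\tilde O\big(\rho\Delta^2/\varepsilon^3\big)$$
iterations, with $L$ and $1/\sigma$ appearing only inside logarithms. The distance in part 2 is $\sqrt T$ times smaller than the natural length scale $\sqrt{\varepsilon/\rho}$ of the problem.

*Remark 2.* Suppose that $T\ge C\alpha^{-1}b\,(b+\log(\eta/\alpha\sigma))^2$. Then the proof also shows, on the same event, that
$$\tfrac\eta3\,\nabla^2f(x_\tau)\preceq P_\tau\preceq3K\eta\,\big(\nabla^2f(x_\tau)+2\omega I\big).$$
In this sense, AdaGrad has learned the part of the Hessian that lies above the level $\omega$.

### 3.4 Comparison with related results

The three variants of AdaGrad are treated on an equal footing in [1]. Their finite-time behavior is very different.

**Proposition 3.** *For every $L\ge4$, there are a convex quadratic on $\mathbb R^2$ with Hessian norm $2L$ and a starting point with gap $1$, such that the following holds. Run AdaNorm or AdaDiag with any $\eta,\delta>0$ and with perturbations satisfying $\sum_t\|e_t\|\le1/8$. Then no iterate with $t\le\frac1{16}(L/\eta^2)^{1/3}$ is within distance $1/5$ of a point whose gradient norm is at most $1/4$.*

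This example satisfies the assumptions of Theorem 2 with $\rho=\Delta=1$. For bounded learning rates, the dependence on $L$ thus changes from polynomial to polylogarithmic when the full matrix is used.

Compared with the escape bounds of [8–10], Theorem 2 removes the polynomial dependence on $L$. In exchange, it has a larger power of $1/\varepsilon$ and the factor $K$, and it controls the gradient at a nearby point rather than at the iterate. It is therefore informative for very stiff problems.

Theorem 2 is not a new bound on oracle complexity. Cubic regularization [15] has a better dependence on $\varepsilon$, and it can be implemented with finite differences of gradients [2]. What the theorem shows is that AdaGrad, which never forms a difference of gradients, has a guarantee governed by the same constants $\rho$ and $\Delta$.

Our proofs do not use the avoidance theorem of [1]. The stable manifold argument given there treats the preconditioners as a fixed sequence, whereas Proposition 2 tracks their dependence on the trajectory.

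## 4 Concluding remarks

The preconditioner of full-matrix AdaGrad stabilizes at a matrix that resolves the large scales of the Hessian. As a result, the method makes progress along stiff valleys and escapes stiff saddles in a time that is polylogarithmic in their stiffness.

Two questions remain open. Our bound is exponential in the number of scales of the Hessian, and we do not know whether this is necessary for a constant learning rate. We also do not know whether another choice of $(\eta,\delta)$ improves the exponent $3$.

## A Stabilization of the preconditioner

The following lemma holds for every sequence $(g_t)$. Part (b) is the log-determinant inequality of [7].

**Lemma A.1.**

(a) *For $s\le t$, we have $P_s\preceq P_t$ and $\|P_t^{-1}g_s\|\le\|u_s\|<1$.*

(b) $\sum_{t<T}\|u_t\|^2\le d\log\big(1+\delta^{-2}\sum_{t<T}\|g_t\|^2\big)$.

(c) *$\|P_t^{-1}(P_t-P_{t-1})\|\le3\|u_t\|^2$. Consequently, $P_t-P_s\preceq3\big(\sum_{s<j\le t}\|u_j\|^2\big)P_t$.*

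*Proof.* We have $P_s^2\preceq P_t^2$ and $\det P_{t-1}^2/\det P_t^2=1-\|u_t\|^2$. Together with the Löwner–Heinz inequality, this gives (a). Summing $\|u_t\|^2\le-\log(1-\|u_t\|^2)$ gives (b).

For (c), apply (1) with $P=P_t$ and $Q=P_{t-1}$. The $(i,k)$ entry of $P^{-1}(P-Q)$ has modulus at most $|(g_t)_i|\,|(g_t)_k|/(p_iq_k)$. By the Sherman–Morrison formula, the Frobenius norm of this matrix is therefore at most
$$\|u_t\|\,\|Q^{-1}g_t\|=\frac{\|u_t\|^2}{\sqrt{1-\|u_t\|^2}}.$$
This suffices when $\|u_t\|^2\le2/3$. Otherwise, $\|P^{-1}Q\|\le1$ gives the bound $2\le3\|u_t\|^2$.

Finally, the symmetric matrix $P^{-1/2}(P-Q)P^{-1/2}$ is similar to $P^{-1}(P-Q)$. Hence $P_j-P_{j-1}\preceq3\|u_j\|^2P_j\preceq3\|u_j\|^2P_t$ for $j\le t$, and we sum over $j$. ∎

*Proof of Proposition 1.* Let $p^2=\delta^2+\sum_{t<T}\|g_t\|^2$. Since $P_t\preceq pI$ for $t<T$,
$$\sum_{t<T}\langle g_t,u_t\rangle\ge\frac{p^2-\delta^2}{p}\ge p-\delta.$$
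The descent inequality and Lemma A.1(b) then give
$$\eta(p-\delta)\le\Delta+L\eta^2d\log(p/\delta).$$
Put $r=p/\delta$ and $A=1+(\Delta/\eta+d\eta L)/\delta$. Then $r\le A(1+\log r)\le2A\sqrt r$, so $r\le4A^2$ for every $T$. Thus $\sum_t g_tg_t^\top$ converges, and $\sum_t\|u_t\|^2\le4d\log(2A)$. ∎

## B Proof of Theorem 1

Replace $f$ by $x\mapsto f(\eta x)/\eta$. This leaves $g_t$, $P_t$ and $u_t$ unchanged. It multiplies $W$ and $\omega$ by $\eta$, and it divides $D$ and $e_t$ by $\eta$. We may therefore assume that $\eta=1$.

Write $\|a\|_{\ell^2}^2=\sum_{t<T}\|a_t\|^2$, and put $z_t=W^{-1}g_t$ and $s_t=x_{t+1}-x_t$. Then
$$\|s_t\|\le2,\qquad\|s\|_{\ell^2}\le2\sqrt b.$$

Fix an orthonormal eigenbasis of $W$, ordered so that $w_1\ge\dots\ge w_d\ge\omega$. For $0\le k\le d$, let $F$ be the span of the first $k$ basis vectors and let $S=F^\perp$. Superscripts denote components and blocks. Define
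$$Z_k=1+D^2+\delta/\omega+\|z^F\|_{\ell^2}.$$

**Lemma B.1.** *Let $0\le k<d$, and suppose that $k=0$ or $w_k\ge2048\,b^{3/2}w_{k+1}$. Then*
$$\|g^S\|_{\ell^2}\le C_1b^7\,w_{k+1}Z_k.$$

*Proof.* Write $w=w_{k+1}$, $Z=Z_k$ and $p^2=\delta^2+\|g^S\|_{\ell^2}^2$. We may assume that $p\ge2wZ$. In particular $p\ge2\delta$, so $\|g^S\|_{\ell^2}^2\ge3p^2/4$. If $k=0$, all terms involving $F$ below are absent and $\varphi=f$.

**Step 1: the floor of the valley.** By (Osc), the $S$-rows of $\nabla^2f$ have norm at most $w$, so $\nabla_Sf$ is $w$-Lipschitz. Moreover,
$$\nabla^2_{FF}f\succeq(w_k-2\omega)I\succeq\tfrac12w_kI,\qquad\|\nabla^2_{FS}f\|\le\omega.$$
Hence $f(\cdot,x^S)$ has a unique minimizer $\psi(x^S)$. By the implicit function theorem, $\psi$ is $C^1$ and
$$\operatorname{Lip}(\psi)\le\frac{2\omega}{w_k}\le\frac1{1024\,b^{3/2}}. \tag{B.1}$$

Put
$$\varphi(x^S)=f(\psi(x^S),x^S),\qquad y(x)=x^F-\psi(x^S),\qquad y_t=y(x_t).$$
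The map $y$ is $2$-Lipschitz. We have $\nabla\varphi(x^S)=\nabla_Sf(\psi(x^S),x^S)$, and $\nabla^2\varphi$ is a Schur complement of $\nabla^2 f$. It follows that
$$\nabla^2\varphi\preceq wI,\qquad\|\nabla\varphi(x_t^S)-g_t^S\|\le w\|y_t\|. \tag{B.2}$$
Integrating $\nabla^2_{FF}f$ along the segment from $\psi(x_t^S)$ to $x_t^F$ gives $g_t^F=(W^{FF}+E)y_t$ with $\|E\|\le2\omega$. Thus $\|y_t\|\le2\|z_t^F\|$, and so $\|y\|_{\ell^2}\le2Z$.

**Step 2: initial values and maxima.** Choose $x'$ with $\|x'-x_0\|\le D$ and $f(x')-\inf f\le\omega D^2$. A function with Hessian at most $wI$ has squared gradient norm at most $2w$ times its optimality gap. Applying this to $\varphi$ and to $f(x'^F,\cdot)$ shows that $\nabla\varphi(x'^S)$ and $\nabla_Sf(x')$ have norm at most $\sqrt2\,wD$. Strong convexity in $x^F$ gives $\|y(x')\|\le D$. Moving from $x'$ to $x_0$, we obtain
$$\varphi(x_0^S)-\inf f\le3wD^2,\qquad\|g_0^S\|\le3wD,\qquad\|y_0\|\le3D.$$

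By telescoping and the Cauchy–Schwarz inequality, every sequence satisfies
$$\max_{t<T}\|a_t\|^2\le\|a_0\|^2+2\|a\|_{\ell^2}\Big(\sum_{t<T-1}\|a_{t+1}-a_t\|^2\Big)^{1/2}.$$
Apply this to $g^S$ and to $y$, and use $wD^2\le p$ and $\|y_T-y_{T-1}\|\le4$. The result is
$$\bar g:=\max_{t<T}\|g_t^S\|\lesssim b^{1/4}\sqrt{pw},\qquad\bar y:=\max_{t\le T}\|y_t\|\lesssim b^{1/4}\sqrt Z. \tag{B.3}$$

**Step 3: an upper bound.** Let $\mathcal I=\sum_{t<T}\langle g_t^S,u_t^S\rangle$. By (B.2),
$$\varphi(x_{t+1}^S)\le\varphi(x_t^S)+\langle g_t^S,s_t^S\rangle+w\|y_t\|\|s_t\|+\tfrac w2\|s_t\|^2.$$
Substitute $s_t=-u_t+e_t$ in the inner product and sum over $t$. This gives
$$\mathcal I\le3wD^2+\bar g+4wZ\sqrt b+2wb\lesssim\bar g+bwZ. \tag{B.4}$$

**Step 4: a lower bound.** For $t<T$, the $S$-rows of $P_t$ have norm at most $p$, because their Gram matrix is $\delta^2I+\sum_{j\le t}g_j^S(g_j^S)^\top$. Set
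$$a=\frac p{16b},\qquad M_t=P_t^{SS}+aI,\qquad N_t=M_t^{-1}P_t^{SF},\qquad h_t=N_t^\top g_t^S.$$
Then $aI\preceq M_t\preceq2pI$ and $\|N_t\|\le16b$. The $S$-component of $g_t=P_tu_t$ can be written as
$$u_t^S=M_t^{-1}g_t^S+aM_t^{-1}u_t^S-N_tu_t^F.$$
Take the inner product with $g_t^S$, and apply Young's inequality in the norm $\|\cdot\|_{M_t^{-1}}$ to the middle term:
$$\langle g_t^S,u_t^S\rangle\ge\frac{\|g_t^S\|^2}{4p}-\frac a2\|u_t\|^2-\langle h_t,u_t^F\rangle.$$
Summing over $t$ yields
$$\mathcal I\ge\frac{5p}{32}-\mathcal J,\qquad\text{where }\mathcal J=\sum_{t<T}\langle h_t,u_t^F\rangle. \tag{B.5}$$

**Step 5: summation by parts.** Decompose
$$u_t^F=(y_t-y_{t+1})+\big(\psi(x_t^S)-\psi(x_{t+1}^S)\big)+e_t^F.$$
By (B.1), the second term contributes at most $16bp\cdot2\sqrt b/(1024\,b^{3/2})=p/32$ to $\mathcal J$. The third contributes at most $16b\bar g$. The first contributes
$$\langle h_0,y_0\rangle-\langle h_{T-1},y_T\rangle+\sum_{t=1}^{T-1}\langle h_t-h_{t-1},y_t\rangle. \tag{B.6}$$

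Write $P_t-P_{t-1}=P_t\cdot P_t^{-1}(P_t-P_{t-1})$. By Lemma A.1(c), its $S$-rows have norm at most $3p\|u_t\|^2$. Since
$$N_t-N_{t-1}=M_t^{-1}\big[(P_t-P_{t-1})^{SF}-(P_t-P_{t-1})^{SS}N_{t-1}\big],$$
we get $\|N_t-N_{t-1}\|\lesssim b^2\|u_t\|^2$. Therefore
$$\|h_t-h_{t-1}\|\lesssim bw\|s_{t-1}\|+b^2\bar g\,\|u_t\|^2.$$
So (B.6) is at most $C(b^{3/2}wZ+b^3\bar g\bar y)$, and
$$\mathcal J\le\frac p{32}+C\big(b\bar g+b^{3/2}wZ+b^3\bar g\bar y\big).$$

Combine this with (B.3)–(B.5), and use $Z\ge1$ and $wZ\le p$. We obtain
$$p/8\lesssim b^{7/2}\sqrt{pwZ},$$
that is, $p\lesssim b^7wZ$. ∎

*Proof of Theorem 1.* Take $C_0=\max\{2048,\,C_1+1\}$. Let $k_1<\dots<k_r$ be the indices $k\in\{1,\dots,d-1\}$ with $w_k\ge\Lambda w_{k+1}$, and put $k_0=0$ and $k_{r+1}=d$. Let $\kappa_i=w_{k_i+1}/w_{k_{i+1}}$.

Apply Lemma B.1 at $k=k_i$. It shows that the coordinates $k_i+1,\dots,k_{i+1}$ of $z$ have $\ell^2$-norm at most $C_1b^7\kappa_iZ_{k_i}$. Hence $Z_{k_{i+1}}\le\Lambda\kappa_iZ_{k_i}$, and
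$$Z_d\le\Lambda^{r+1}\Big(\prod_{i=0}^r\kappa_i\Big)Z_0=\Lambda\kappa_\Lambda(W)Z_0=B.$$
This proves the first claim. For the second, note that
$$W^{-1}P_t^2W^{-1}=\delta^2W^{-2}+\sum_{j\le t}z_jz_j^\top\preceq Z_d^2\,I.$$
Thus $P_t^2\preceq B^2W^2$, and the Löwner–Heinz inequality gives $P_t\preceq BW$. ∎

## C Proof of Proposition 2

Replace $f$ by $x\mapsto f(\eta x)/(\rho\eta^3)$, $\delta$ by $\delta/(\rho\eta^2)$, and $\sigma$ by $\sigma/\eta$. This leaves $u_t$ and $\mu_s$ unchanged, so we may assume that $\eta=\rho=1$.

Condition on $x_0,\dots,x_s$, and write
$$P=P_s,\qquad H_s=\nabla^2f(x_s),\qquad A=I-P^{-1}H_s,\qquad\mu=\mu_s,\qquad\beta=\frac1{120n}.$$
We may assume that $\mu\ge1$, since otherwise the claimed bound exceeds $1$. The matrix $A$ is self-adjoint for the $P$-inner product, so its operator norm for $\|\cdot\|_P$ equals $\mu$. Let $v$ be a Euclidean unit eigenvector of $A$ whose eigenvalue has modulus $\mu$.

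Consider two continuations, the second marked by primes. Suppose that $e_s'-e_s=\lambda v$, that all later perturbations agree, and that $s$ is quiet for both. We claim that
$$|\lambda|\le8(\|P\|/\delta)^{1/2}\mu^{-n}. \tag{C.1}$$

Up to time $s+n+1$, both runs stay within distance $\sqrt{(n+1)\beta}+(n+1)\sigma\le2$ of $x_s$. For $0\le j\le n$ and $t=s+1+j$, put $\xi_j=x_t'-x_t$ and $\zeta_j=g_t'-g_t$. Then $\xi_0=\lambda v$. By (LH), $\zeta_j=(H_s+E_j)\xi_j$ with $\|E_j\|\le2$. Since $P\succeq\delta I$ and $\delta\ge16$,
$$\|\zeta_j\|_{P^{-1}}\le(1+\mu+2/\delta)\|\xi_j\|_P\le3\mu\|\xi_j\|_P. \tag{C.2}$$

For $j<n$, subtracting the two updates gives $\xi_{j+1}=A\xi_j+r_j$, where
$$r_j=-P^{-1}E_j\xi_j+(P^{-1}-P_t^{-1})\zeta_j+P_t^{-1}(P_t'-P_t)u_t'.$$
We bound the three terms in the $P$-norm.

The first is at most $(2/\delta)\|\xi_j\|_P$. The second is at most $3\beta\|\zeta_j\|_{P^{-1}}$, because $(1-3\beta)P_t\preceq P\preceq P_t$ by Lemma A.1.

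The third is at most $\|P_t^{-1/2}(P_t'-P_t)\|\,\|u_t'\|$. To estimate it, write
$$P_t'^2-P_t^2=\sum_{i\le j}\big(\zeta_i\,g_{s+1+i}'^\top+g_{s+1+i}\,\zeta_i^\top\big)$$
and apply (1) to $P_t$ and $P_t'$. For positive numbers $p$ and $q$,
$$\frac{p^{-1/2}}{p+q}\le\min\{p^{-1/2}q^{-1},\ p^{-1}q^{-1/2}\}.$$
Use the first bound on the terms $\zeta g'^\top$ and the second on the terms $g\zeta^\top$, and take Frobenius norms. With Lemma A.1(a), this gives
$$\|P_t^{-1/2}(P_t'-P_t)\|\le\sum_{i\le j}\|\zeta_i\|_{P^{-1}}\big(\|u'_{s+1+i}\|+\|u_{s+1+i}\|\big)\le2\sqrt{n\beta}\,\max_{i\le j}\|\zeta_i\|_{P^{-1}}.$$

Suppose inductively that $\|\xi_i\|_P\le2\mu^i\|\xi_0\|_P$ for all $i\le j$. Then (C.2) and the three estimates give
$$\|r_j\|_P\le c_j\,\mu^{j+1}\|\xi_0\|_P,\qquad c_j=\frac4\delta+18\beta+12\sqrt{n\beta}\,\|u'_{s+1+j}\|.$$
Since $\sum_{j<n}c_j\le4n/\delta+30n\beta\le1/2$, we obtain
$$\|\xi_{j+1}-A^{j+1}\xi_0\|_P\le\sum_{i\le j}\mu^{j-i}\|r_i\|_P\le\tfrac12\mu^{j+1}\|\xi_0\|_P.$$
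This closes the induction. It also shows that
$$\|\xi_n\|_P\ge\tfrac12\mu^n\|\xi_0\|_P\ge\tfrac12\mu^n\sqrt\delta\,|\lambda|.$$
As $\|\xi_n\|\le4$, the claim (C.1) follows.

Now fix the perturbations after time $s$. By (C.1), the set of values of $e_s$ that make $s$ quiet meets each line parallel to $v$ in a set of diameter at most $8(\|P\|/\delta)^{1/2}\mu^{-n}$. The volumes of the unit balls in $\mathbb R^{d-1}$ and $\mathbb R^d$ have ratio at most $d$. Fubini's theorem completes the proof. ∎

## D Proof of Theorem 2

Rescale as in Appendix C, so that $\eta=\rho=1$. Then $\Delta=\delta=\sqrt T$, $\sigma\le1/T$ and $b=6d\log(2+T+L)$.

**Step 1: the range of the trajectory.** Taylor's formula at unit distance from $x_0$ gives $\|g_0\|\le\Delta+L/2+1/6$. For $t<T$ we have $\|x_t-x_0\|\le2T$, so $\|g_t\|\le\|g_0\|+2TL+2T^2$. Consequently,
$$1+\delta^{-2}\sum_{t<T}\|g_t\|^2\le(2+T+L)^6.$$
By Lemma A.1(b), every realization satisfies
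$$\sum_{t<T}\|u_t\|^2\le b,\qquad\|P_t\|/\delta\le e^{b}\quad(t<T). \tag{D.1}$$
In particular, $\|x_t-x_0\|\le R:=2\sqrt{bT}$ for all $t\le T$. Note that $\Delta\le R^3$.

**Step 2: localization.** Let $H_0=\nabla^2f(x_0)$. Adding the Taylor bounds for $f(x_0+Rv)$ and $f(x_0-Rv)$, with $v$ a unit vector, gives
$$H_0\succeq-(2\Delta/R^2+R/3)I\succeq-3RI.$$
Hence $\|H-H_0\|\le3R$. Let $q$ be the second-order Taylor polynomial of $f$ at $x_0$. The quadratic $Q(x)=q(x)+2R\|x-x_0\|^2$ is convex. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ for $\|x-x_0\|\le R$ and $0$ for $\|x-x_0\|\ge2R$, with $\|\nabla^j\chi\|\lesssim R^{-j}$ for $j=1,2$. Define
$$\tilde f=\chi f+(1-\chi)Q.$$

On the ball of radius $2R$, (LH) gives $Q\ge f+R\|x-x_0\|^2$, so $\tilde f\ge f$ there. On the boundary of that ball, $Q\ge\inf f+4R^3\ge Q(x_0)$. By convexity, $Q\ge Q(x_0)=f(x_0)$ outside the ball. Thus $\tilde f(x_0)-\inf\tilde f\le\Delta$.

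On the same ball, $\|\nabla^j(f-Q)\|\lesssim R^{3-j}$ for $j=0,1,2$. Writing $\tilde f=Q+\chi(f-Q)$, we conclude that $\|\nabla^2\tilde f-H\|\lesssim R$ everywhere. So $\tilde f$ satisfies (Osc) with $\omega=C_2\sqrt{bT}$, for a universal constant $C_2\ge1$.

The runs on $f$ and $\tilde f$ coincide up to time $T$. For $\tilde f$ we have $D^2\le\Delta/\omega\le1$ and $\delta/\omega\le1$. With $W=H+\omega I$ and $z_t=W^{-1}g_t$, Theorem 1 and (Osc) give, for $t<T$,
$$\sum_{j<T}\|z_j\|^2\le9K^2,\qquad P_t\preceq3KW,\qquad\|\nabla^2f(x_t)-H\|\le\omega. \tag{D.2}$$

**Step 3: the gradient.** Put $\hat x_t=x_t-z_t$. Since $g_t=Wz_t$ and $\|W-\nabla^2f(x_t)\|\le2\omega$, (LH) yields
$$\|\nabla f(\hat x_t)\|\le(2\omega+\|z_t\|)\,\|z_t\|. \tag{D.3}$$
Some $t<T$ has $\|z_t\|\le3K/\sqrt T$. Since $K\ge b$, this proves part 1. For part 2, Markov's inequality shows that, with probability at least $1-\alpha/2$,
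$$\|z_\tau\|\le\frac{5K}{\sqrt{\alpha T}}. \tag{D.4}$$

**Step 4: the curvature.** Let $\ell=b+\log(1/(\alpha\sigma))$ and $n=\lfloor\sqrt{\alpha T/b}\,/32\rfloor$. We show that, with probability at least $1-\alpha/2$,
$$\nabla^2f(x_\tau)\succeq-\frac{CKb\ell}{\sqrt\alpha}\,I. \tag{D.5}$$

If $n<4\ell$, then $\omega\lesssim b\ell/\sqrt\alpha$. In this case (D.5) follows from (D.2), because $H\succeq0$.

Suppose now that $n\ge4\ell$, and put $\theta=4\ell/n\le1$. The hypotheses of Proposition 2 hold. By (D.1), at most $120n(n+1)b$ of the times $s<T-n$ fail to be quiet. So the probability that $\tau\ge T-n$ or that $\tau$ is not quiet is at most
$$241\,n^2b/T\le\alpha/4.$$
Moreover, $(1+\theta)^n\ge e^{2\ell}\ge e^{2b}/(\alpha\sigma)$. Proposition 2 and (D.1) therefore give, for each $s<T-n$,
$$\mathbb P(s\text{ is quiet and }\mu_s\ge1+\theta)\le8d\,e^{-b}\alpha\le\alpha/4.$$

Hence $\mu_\tau<1+\theta$ with probability at least $1-\alpha/2$. On this event, by (D.2),
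$$-\theta P_\tau\preceq\nabla^2f(x_\tau)\preceq3P_\tau,\qquad P_\tau\preceq3K\big(\nabla^2f(x_\tau)+2\omega I\big).$$
This proves Remark 2. It also gives $\nabla^2f(x_\tau)\succeq-6K\theta\omega I$. Since $\theta\omega\lesssim b\ell/\sqrt\alpha$, we obtain (D.5).

**Step 5: conclusion.** With probability at least $1-\alpha$, both (D.4) and (D.5) hold. Let $\sqrt\varepsilon=C_3Kb\ell/\sqrt\alpha$, where $C_3$ is a sufficiently large universal constant. Then (D.4) gives $\|x_\tau-\hat x_\tau\|\le\frac12\sqrt{\varepsilon/T}$. Inequality (D.3) gives $\|\nabla f(\hat x_\tau)\|\le\varepsilon$. Finally, (D.5) and (LH) give $\nabla^2f(\hat x_\tau)\succeq-\sqrt\varepsilon\,I$.

Undoing the scaling multiplies lengths by $\eta$, Hessians by $\rho\eta$, and gradients by $\rho\eta^2=(\rho\Delta^2/T)^{1/3}$. This is the statement of part 2. ∎

## E Proof of Proposition 3

For $x=(x^1,x^2)$, put $a=x^1+x^2$ and $r=x^1-x^2$. Let
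$$f(x)=\tfrac L2a^2+\tfrac12r^2,\qquad a_0=L^{-1/2},\qquad r_0=1.$$
Then $f(x_0)-\min f=1$ and $\nabla f=(La+r,\ La-r)$.

For AdaDiag, the two denominators are
$$q_t^\pm=\Big(\delta^2+\sum_{s\le t}(La_s\pm r_s)^2\Big)^{1/2}.$$
They satisfy
$$q_t^\pm\ge\frac{\sqrt L}2,\qquad|q_t^+-q_t^-|\le2\Big(\sum_{s\le t}r_s^2\Big)^{1/2},\qquad L|a_t|\le\max\{q_t^+,q_t^-\}.$$
The same inequalities hold for AdaNorm, whose two denominators are equal. In both cases,
$$r_{t+1}-r_t=-\eta La_t\Big(\frac1{q_t^+}-\frac1{q_t^-}\Big)-\eta r_t\Big(\frac1{q_t^+}+\frac1{q_t^-}\Big)+e_t^1-e_t^2.$$
As long as $|r_s|\le2$ for all $s\le t$, it follows that
$$|r_{t+1}-r_t|\le16\eta\sqrt{(t+1)/L}+\sqrt2\,\|e_t\|.$$
By induction, every $t\le\frac1{16}(L/\eta^2)^{1/3}$ satisfies
$$|r_t-1|\le16\eta\,t^{3/2}/\sqrt L+\sqrt2/8\le1/2.$$
A point with $\|\nabla f\|\le1/4$ has $|r|\le1/(4\sqrt2)$. Its distance from such an iterate is therefore at least $\big(\tfrac12-\tfrac1{4\sqrt2}\big)/\sqrt2>\tfrac15$. ∎
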